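# On the Exponential Sensitivity of Time Discretized Dynamic Contact Problems

Claude

*Autonomous unpublished manuscript*

We determine how the Lipschitz constant of the spatially continuous, contact implicit Newmark scheme for frictionless Kelvin–Voigt contact depends on the number $N$ of time steps in a fixed interval. For every two or three dimensional Lipschitz body with continuous viscosity tensor, Lipschitz contact normal and Lipschitz gap, it grows exponentially. The asymptotic base lies between $1.173$ and $1.786$, and no upper base below $\sqrt3$ is valid for all materials. If contact forces act in at most $m$ steps, the worst case amplification lies between $(cN/m)^{m/2}$ and $(CN/m)^{m/2}$ for large $N$, and the same holds for the implicit Euler scheme. For smooth data, the exponential growth in the Newmark scheme occurs on bounded sets of controls and, for a dense set of desired states, in the gradient of the tracking functional.

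**AMS MSC:** 49J40, 49K40, 65M12, 74H15, 74M15

**Keywords:** dynamic contact, optimal control, Newmark scheme, Lipschitz stability, lower bounds

## 1 Introduction

This work concerns the sensitivity of time-stepping schemes for a linearly viscoelastic body that is constrained by a rigid obstacle.

Müller and Schiela [10], see also [9], developed an optimal control theory for a variant of the contact implicit Newmark scheme of Kane et al. [4]. They prove that its solution operator is Lipschitz continuous and, extending Mignot's results [8], obtain directional derivatives, strong stationarity and an adjoint scheme. All of this holds for a fixed step size $\tau=T/N$. After their Theorem 4.4, they single out the dependence of the Lipschitz constant on $N$ as an unresolved obstacle to the limit $\tau\to0$.

The literature gives evidence in both directions. The scheme is energy dissipative [4, 3], and it is consistent in function space under a bounded variation assumption [6]. The continuous problem satisfies a perturbation estimate under a stability condition on the contact stresses [5]. On the other hand, the impact of a viscoelastic rod leads to a scalar convolution complementarity problem [13], and Stewart [15] has shown that model problems of this type can have several solutions. Grazing contact is also known to cause singular sensitivities in rigid body dynamics [11, 12], and the reliability of contact gradients is much discussed in differentiable simulation [14]. We are not aware of an earlier lower bound, or of a growth rate, for the operator in [10].

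We show that there is no uniform bound, and we identify the order of growth. Under Assumption 2.1 below, let $L_{N,m}$ be the Lipschitz constant over pairs of motions whose contact forces are confined to a common set of $m$ steps. For large $N$ and all $1\le m\le N$, we prove
$$
(cN/m)^{m/2}\le L_{N,m}\le (CN/m)^{m/2}.
$$
For the unrestricted constant of the Newmark scheme, we obtain
$$
1.173\ldots=\sqrt{\cot\tfrac{\pi}{5}}\le\liminf_{N\to\infty}L_{N,N}^{1/N}\le\limsup_{N\to\infty}L_{N,N}^{1/N}\le\sqrt{\tfrac{11+8\sqrt2}{7}}=1.785\ldots
$$
These two numbers do not depend on the body, the material or $T$. The second one cannot be lowered below $\sqrt3=1.732\ldots$

The mechanism is an overshoot. A unit impulse on the boundary displaces the surface by about $\sqrt\tau$ within one step, and by about $\sqrt{M\tau}$ after $M$ steps. An impulse that cancels a perturbation at once therefore returns it later with opposite sign, amplified by $\sqrt M$. To repeat this over $N$ steps in a general geometry, we reduce the growth under periodic contact to the sign of a single quadratic form.

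**Structure.** *Section 2* introduces the schemes and the reference loads. *Section 3* examines the scheme without contact. The upper bounds are derived in *Section 4* and the lower bounds in *Section 5*. *Section 6* draws consequences for optimal control, and *Section 7* concludes with open questions.

**Notation and Preliminaries.** We write $\mathbf L^2=L^2(\Omega,\mathbb R^n)$ with norm $|\cdot|$, and $V$ for the functions in $H^1(\Omega,\mathbb R^n)$ that vanish on the Dirichlet boundary $\Gamma_D\subset\Gamma=\partial\Omega$. Thus $V\subset\mathbf L^2\subset V^*$. With the viscosity form $b$, we set
$$
\|v\|^2=b(v,v),\qquad \|v\|_\sigma^2=\sigma|v|^2+\|v\|^2,
$$
and denote the dual norms by $\|\cdot\|_*$ and $\|\cdot\|_{\sigma,*}$. Let $t_k=k\tau$ and $\partial y_k=(y_k-y_{k-1})/\tau$. For sequences indexed by $k=1,\dots,N$, with $y_0=0$, we use
$$
\|f\|_{p,*}^p=\tau\sum_k\|f_k\|_*^p,\qquad \|u\|_U^2=\tau\sum_k|u_k|^2,\qquad \|y\|_Y=\max_k\|y_k\|+\|\partial y\|_U,
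$$
and the pairing $\tau\sum_k\langle f_k,y_k\rangle$. The control space is $U_\tau=(\mathbf L^2)^N$, and $d_\Gamma$ is the distance to $\Gamma$. Constants $c,C>0$ may depend on the data, but not on $N$, $m$, $k$ or $\sigma$. Throughout, $N$ exceeds a threshold that depends on the data.

## 2 Time Discretized One Body Contact

This section fixes the model, defines the Lipschitz constants and provides the loads near which they will be shown to grow.

### 2.1 Modeling and Time-Stepping Scheme

A *patch* is a nonempty, relatively open subset of $\Gamma$ that is contained in the contact boundary $\Gamma_C$.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\Gamma_C$ contains a patch, and $\operatorname{dist}(\Gamma_C,\Gamma_D)>0$.
2. The forms $a(y,v)=\int_\Omega\mathbb E\nabla y:\nabla v$ and $b(y,v)=\int_\Omega\mathbb V\nabla y:\nabla v$ are coercive on $V$. The tensors $\mathbb E,\mathbb V$ are bounded and symmetric, and $\mathbb V$ is continuous on $\bar\Omega$.
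3. The contact normal $\nu$ is a Lipschitz unit vector field on $\bar\Omega$, and the gap $\psi\ge0$ is Lipschitz on $\bar\Omega$.

Let $A,B\colon V\to V^*$ be the operators of $a,b$, and let
$$
K=\{y\in V: y\cdot\nu\le\psi\text{ on }\Gamma_C\},
$$
with normal cone $\mathcal N_K$. Our proofs apply whether the inequality is read almost everywhere or quasi everywhere. Fix $\theta\in[\frac12,1]$ and write $y_k^\theta=\theta y_k+(1-\theta)y_{k-1}$. For a load $f\in(V^*)^N$, we consider the scheme
$$
\partial y_k=v_k^\theta,\qquad \partial v_k+Ay_k^\theta+B\,\partial y_k=f_k-\lambda_k,\qquad y_k\in K,\quad\lambda_k\in\mathcal N_K(y_k),\tag{2.1}
$$
with $y_0=v_0=0$. For $\theta=\frac12$ this is the Newmark scheme [10, (3.16)], with the multiplier divided by $\tau$. For $\theta=1$ it is the implicit Euler scheme. Other initial values only translate the load.

After eliminating $v$, we write the second equation as $\mathcal Ly=f-\lambda$. Each step is a coercive variational inequality, so the solution operator $S_\tau\colon f\mapsto y$ is well defined.

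### 2.2 Lipschitz Constants and Grazing Loads

**Definition 2.2 (Lipschitz Constants).** For $1\le m\le N$, let
$$
L^+_{N,m}=\sup\frac{\|S_\tau\tilde f-S_\tau f\|_Y}{\|\tilde f-f\|_{1,*}},\qquad L^-_{N,m}=\sup\frac{\|S_\tau\tilde f-S_\tau f\|_U}{\|\tilde f-f\|_U}.
$$
The suprema run over pairs $f\ne\tilde f$ whose contact forces vanish outside a common set of at most $m$ steps. In the second one, we require $\tilde f-f\in U_\tau$.

Further, $\operatorname{lip}_N(f)$ is the infimum over $\varepsilon>0$ of the Lipschitz constants of $u\mapsto S_\tau(f+u)$ on $\{\|u\|_U<\varepsilon\}$, with the norm $\|\cdot\|_U$ on both sides.

Clearly $L^-_{N,m}\le CL^+_{N,m}$. We will bound the larger constant from above and the smaller one from below. Since $U_\tau$ is dense in $(V^*)^N$, the number $L^-_{N,N}$ is the Lipschitz constant of the control-to-state map in $U_\tau$.

**Definition 2.3 (Grazing).** Let $\Sigma$ be a patch, $t'\in(0,T)$ and $\mathcal I=\{k:t'\le t_k\le T\}$. A family of loads $f^\circ$, one for each large $N$, *grazes* on $\Sigma\times[t',T]$ if its solutions satisfy $\lambda^\circ_k=0$ and $y_k^\circ\cdot\nu=\psi$ on $\Sigma$ for all $k\in\mathcal I$.

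Coercivity of $b$ and continuity of $\mathbb V$ imply the Legendre–Hadamard condition. Hence the symmetric matrix $\mathsf Q_b\colon\alpha\mapsto(\mathbb V(\alpha\otimes\mathbf n))\mathbf n$ is bounded below by $c|\mathbf n|^2$ for $\mathbf n\in\mathbb R^n$. We define $\mathsf Q_a$ in the same way from $\mathbb E$.

**Lemma 2.4 (Grazing Loads).** *Let $t'\in(0,T)$, $\varepsilon>0$, and let $x_0$ lie in a patch. In each of the following cases, there are a patch $\Sigma\ni x_0$ and loads $f^\circ$ that graze on $\Sigma\times[t',T]$, have $\lambda^\circ=0$ in all steps, and have the stated property.*

1. *In general, $\|f^\circ\|_{2,*}\le\varepsilon$.*
2. *If $\psi=0$ on $\Gamma$ near $x_0$, then $f^\circ=0$.*
3. *If $\Gamma,\mathbb E,\mathbb V,\nu,\psi$ are $C^\infty$ near $x_0$, then $f^\circ\in U_\tau$ and $\max_k\|f_k^\circ\|_{L^\infty}\le C$.*

*Proof.* Part 2 is clear. Let $p=\lfloor t'/(2\tau)\rfloor$ and $\eta'_k=(p-|k-p|)^+/(\tau p^2)$. Define $\eta$ by $\eta_0=0$ and $\partial\eta_k=(\eta')_k^\theta$. Then $0\le\eta_k\le1$ and $\eta_k=1$ on $\mathcal I$, and $\eta'$ and $\partial\eta'$ are bounded independently of $N$.

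Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near $x_0$ and has small support. Put $\bar y=\chi\psi\nu$, $y_k^\circ=\eta_k\bar y\in K$ and $f^\circ=\mathcal Ly^\circ$. These loads graze, and $\|f^\circ\|_{2,*}\le C\|\chi\|_{H^1}$. Points have capacity zero for $n\ge2$, so $\|\chi\|_{H^1}$ can be made arbitrarily small. This proves part 1.

For part 3, let $\mathbf n=\nabla d_\Gamma$ on $\operatorname{supp}\chi$ and take $y_k^\circ=\eta_k\bar y+d_\Gamma Z_k$. Here $Z_0=0$ and, pointwise in space,
$$
\partial Z_k=(Z')_k^\theta,\qquad Z'_k=-\mathsf Q_b^{-1}\big(\mathsf Q_aZ_k+\eta_k(\mathbb E\nabla\bar y)\mathbf n+\eta'_k(\mathbb V\nabla\bar y)\mathbf n\big).
$$
The fields $Z_k,Z_k',\partial Z'_k$ are supported in $\operatorname{supp}\chi$, and they are bounded in $C^2$ by the discrete Gronwall lemma. The velocity of $y^\circ$ is $\eta'\bar y+d_\Gamma Z'$. By construction, the traction $(\mathbb E\nabla(y^\circ)_k^\theta+\mathbb V\nabla\partial y_k^\circ)\mathbf n$ vanishes on $\Gamma$. Integration by parts shows that $f^\circ=\mathcal Ly^\circ$ is a bounded volume force. $\square$

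**Remark 2.5.** Grazing loads also lie close to loads that press the body onto the obstacle. Suppose that $f$ keeps a fixed patch in contact for $k\in\mathcal I$, with $\|\lambda_k\|_*\le C$. Subtracting $\lambda_k$ from $f_k$ for $k\in\mathcal I$ gives a grazing load at distance at most $C\sqrt{T-t'+\tau}$ in $\|\cdot\|_{2,*}$.

## 3 The Scheme without Contact

In this section, we estimate the response of the linear scheme to boundary forces. We use generating functions, as in convolution quadrature [7].

The operator $G=\mathcal L^{-1}$ is a convolution, $(Gf)_k=\tau\sum_{l\le k}G_{k-l}f_l$, and we set $G_k=0$ for $k<0$. From (2.1) we obtain
$$
\hat G(z)=\sum_{k\ge0}G_kz^k=\frac1{1-z}\Big(\frac{\delta(z)}\tau+B+\frac\tau{\delta(z)}A\Big)^{-1},\qquad\delta(z)=\frac{1-z}{\theta+(1-\theta)z}.\tag{3.1}
$$
Since $\operatorname{Re}\delta(z)>0$ for $|z|<1$, the function $\hat G$ is analytic in the unit disc. All $G_k\colon V^*\to V$ are symmetric.

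### 3.1 Kernel Estimates

**Lemma 3.1 (Kernel).** *There are $C_1>0$ and $t_*\in(0,T/4]$ such that*

1. *$\|G_k\ell\|_\sigma\le Ce^{C_1\sigma t_k}\|\ell\|_{\sigma,*}$ for all $k\ge0$ and $1/T\le\sigma\le1/\tau$,*
2. *$\|Gf\|_Y\le C\|f\|_{1,*}$,*
3. *$\langle\ell,G_M\ell\rangle\ge\frac14\|\ell\|_{1/t_M,*}^2$ whenever $\tau\le t_M\le t_*$.*

*Proof.* Let $G^0$ be the operator for $A=0$. It is diagonal in an $\mathbf L^2$-orthonormal eigenbasis of $B$. For an eigenvalue $\beta$, put $d=1+\theta\tau\beta$ and $r=1-\tau\beta/d\in(-1,1)$. By (3.1), $G_k^0$ acts as multiplication by
$$
g_k=\frac1\beta\Big(1-\frac{r^k}d\Big),\qquad\text{where}\quad g_0=\frac{\theta\tau}d,\quad g_k-g_{k-1}=\frac{\tau r^{k-1}}{d^2}.
$$
Hence $0\le g_k\le\min(2/\beta,t_{k+1})$, and so $(\sigma+\beta)g_k\le3e^{\sigma t_k}$.

The identity $Gf=G^0(f-A(Gf)^\theta)$ reads
$$
G_k=G_k^0-\tau\sum_{j=0}^kG^0_{k-j}AG_j^\theta.\tag{3.2}
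$$
Let $x_k$ be $e^{-\sigma t_k}$ times the norm of $G_k$ from $\|\cdot\|_{\sigma,*}$ to $\|\cdot\|_\sigma$. Then $x_k\le3+C\tau\sum_{j\le k}x_j$. For small $\tau$, Gronwall's lemma gives $x_k\le6e^{Ct_k}$, which proves part 1.

Since $d^2\ge4\theta\tau\beta$ and $1-r^2\ge2\tau\beta/d^2$, we have
$$
g_0^2+\sum_{k\ge1}(g_k-g_{k-1})^2\le\tau/\beta.
$$
The triangle inequality gives $\|\partial G^0f\|_U\le\|f\|_{1,*}$. Part 2 follows from the identity above and part 1 with $\sigma=1/T$.

For part 3, let $\sigma=1/t_M$. If $\tau\beta\ge1$, then $d\ge3/2$ and $\beta g_M\ge1/3$. Otherwise $0<r\le e^{-\tau\beta/2}$, and
$$
\beta g_M\ge1-e^{-\beta t_M/2}\ge\beta/(2\sigma+\beta).
$$
In both cases $(\sigma+\beta)g_M\ge1/3$. By (3.2), the norm of $G_M-G_M^0$ is at most $Ct_M$. This is below $1/12$ if $t_*$ is small. $\square$

**Lemma 3.2 (Boundary Forces).** *Let $1/T\le\sigma\le\sigma'$. For $v\in V$,*
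$$
\|v\|^2_{L^2(\Gamma)}\le C|v|\,\|v\|\le C\sigma^{-1/2}\|v\|_\sigma^2.\tag{3.3}
$$
*If $\mu\in V^*$ vanishes on $H_0^1(\Omega,\mathbb R^n)$, then*
$$
\|\mu\|^2_{\sigma,*}\le C(\sigma'/\sigma)^{1/2}\|\mu\|^2_{\sigma',*}.\tag{3.4}
$$

*Proof.* Estimate (3.3) is the multiplicative trace inequality. In a Lipschitz chart, it holds uniformly on the translates of the boundary graph. Integrating over the translates gives $\|v\|^2_{L^2(\{d_\Gamma<\varepsilon\})}\le C\varepsilon|v|\,\|v\|$.

The function $v'=(1-\sqrt{\sigma'}d_\Gamma)^+v$ has the same trace as $v$, and
$$
\|v'\|^2_{\sigma'}\le C\|v\|^2+C\sqrt{\sigma'}\,|v|\,\|v\|\le C(\sigma'/\sigma)^{1/2}\|v\|_\sigma^2 .
$$
Now (3.4) follows from $\langle\mu,v\rangle=\langle\mu,v'\rangle$. $\square$

### 3.2 The Boundary Layer Limit

For a patch $\Sigma$, let $X=L^2(\Sigma)$ and define the compact operator $\gamma\colon V\to X$ by $\gamma v=v\cdot\nu|_\Sigma$. After a rigid motion, $\Sigma$ contains the graph of a Lipschitz function $\phi$ over a ball $D\subset\mathbb R^{n-1}$, and $\Omega$ lies locally above this graph. Put $\mathbf n=(-\nabla\phi,1)$. For $\omega\ge0$, let $e_\tau=e^{i\omega x_1/\sqrt\tau}/|\mathbf n|$ on the graph and $e_\tau=0$ elsewhere.

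For complex $W(x',r)$ in $\mathcal H=L^2(D,H^1(0,\infty))^n$, write $\nabla_\omega W=\partial_rW\otimes\mathbf n+i\omega W\otimes\mathbf e_1$. We consider the problem
$$
\int_D\int_0^\infty\delta\,W\cdot\bar\Psi+\mathbb V\nabla_\omega W:\overline{\nabla_\omega\Psi}\,dr\,dx'=\int_D\nu\cdot\bar\Psi(x',0)\,dx'\quad\forall\Psi\in\mathcal H,\tag{3.5}
$$
where $\mathbb V$ and $\nu$ are evaluated at $(x',\phi(x'))$.

**Lemma 3.3 (Boundary Layer).** *For $\operatorname{Re}\delta>0$, problem (3.5) has a unique solution, and*
$$
\lim_{\tau\to0}\tau^{-1/2}\Big(\gamma\big(\tfrac\delta\tau+B+\tfrac\tau\delta A\big)^{-1}\gamma^*e_\tau,e_\tau\Big)_X=\varphi(\delta,\omega):=\int_DW(x',0)\cdot\nu\,dx'.
$$
*Moreover, $\varphi(\delta,0)=c_\Sigma\,\delta^{-1/2}$ with a constant $c_\Sigma>0$.*

*Proof.* For a profile $\Psi$, define
$$
(\mathcal T_\tau\Psi)(x',\phi(x')+\sqrt\tau r)=\sqrt\tau\,e^{i\omega x_1/\sqrt\tau}\,\Psi(x',r).
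$$
Its gradient is $e^{i\omega x_1/\sqrt\tau}(\nabla_\omega\Psi+\sqrt\tau\nabla_{x'}\Psi)$, and $dx=\sqrt\tau\,dx'dr$.

Apply the coercivity of $b$ to $\mathcal T_\tau\Psi$ for $\Psi\in C_c^\infty(D\times[0,\infty))^n$ and let $\tau\to0$. This gives
$$
\iint\mathbb V\nabla_\omega\Psi:\overline{\nabla_\omega\Psi}\ge c\|\nabla_\omega\Psi\|_{L^2}^2\ge c\|\partial_r\Psi\|_{L^2}^2.
$$
These profiles are dense in $\mathcal H$, so (3.5) is uniquely solvable.

Let $u_\tau=(\frac\delta\tau+B+\frac\tau\delta A)^{-1}\gamma^*e_\tau$. Testing with $\bar u_\tau$ and using (3.3) yields $\|u_\tau\|_{1/\tau}\le C\tau^{1/4}$. Write $u_\tau=\mathcal T_\tau W_\tau$ in a layer of fixed thickness $d_0$ above the graph. Then $W_\tau$, $\partial_rW_\tau$ and $\sqrt\tau\nabla_{x'}W_\tau$ are bounded in $L^2(D\times(0,d_0/\sqrt\tau))$.

Along a subsequence, $W_\tau$ and $\partial_rW_\tau$ converge weakly on bounded sets to $W$ and $\partial_rW$ for some $W\in\mathcal H$, and $\sqrt\tau\nabla_{x'}W_\tau\rightharpoonup0$. Test the equation for $u_\tau$ with $\overline{\mathcal T_\tau\Psi}$ and divide by $\sqrt\tau$. The term with $A$ is $O(\tau)$, and the limit is (3.5). Thus the whole family converges. The scaled pairing in the lemma equals $\int_DW_\tau(x',0)\cdot\nu\,dx'$, which proves the limit formula.

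For $\omega=0$, the solution is $W=(\delta\mathsf Q_b)^{-1/2}\exp(-r\delta^{1/2}\mathsf Q_b^{-1/2})\nu$. Therefore $c_\Sigma=\int_D\mathsf Q_b^{-1/2}\nu\cdot\nu\,dx'>0$. $\square$

## 4 Upper Bounds

The upper bounds use only that contact forces are monotone and act on the boundary. Given two solutions of (2.1), the differences $w=\tilde y-y$, $h=\tilde f-f$ and $\mu=\tau(\lambda-\tilde\lambda)$ satisfy
$$
\mathcal Lw=h+\mu/\tau,\qquad\langle\mu_k,w_k\rangle\le0,\qquad\mu_k=0\text{ on }H^1_0(\Omega,\mathbb R^n).\tag{4.1}
$$
The second estimate below uses the exponential weighting argument from the stability theory of feedback systems [2].

**Theorem 4.1 (Upper Bounds).** *Let Assumption 2.1 and (4.1) hold.*

1. *If $\mu_k\ne0$ for at most $m$ steps, $1\le m\le N$, then $\|w\|_Y\le(CN/m)^{m/2}\|h\|_{1,*}$.*
2. *If $\theta=\frac12$, then*
$$
\|w_k\|\le\frac{\bar\rho^{\,k}}{\bar\rho-1}\|h\|_{1,*},\qquad\bar\rho=\sqrt{(11+8\sqrt2)/7}.
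$$

*Proof.* For part 1, let $\sigma=m/T$ and
$$
p_k=w_k-G_0\mu_k=(Gh)_k+\sum_{l<k}G_{k-l}\mu_l.
$$
Since $G_0^{-1}=(\theta\tau)^{-1}+B+\theta\tau A$, estimates (3.4) and (4.1) give
$$
c\sqrt{\sigma\tau}\,\|\mu_k\|^2_{\sigma,*}\le\langle\mu_k,G_0\mu_k\rangle\le-\langle\mu_k,p_k\rangle .
$$
Hence $\|\mu_k\|_{\sigma,*}\le C\sqrt{N/m}\,\|p_k\|_\sigma$.

Put $x_k=\|h\|_{1,*}+\sum_{l\le k}e^{-C_1\sigma t_l}\|\mu_l\|_{\sigma,*}$. By Lemma 3.1, $\|p_k\|_\sigma\le Ce^{C_1\sigma t_k}x_{k-1}$. So $x_k$ increases in at most $m$ steps, each time by a factor of at most $1+C\sqrt{N/m}$. Since $\|\cdot\|_*\le C\sqrt m\,\|\cdot\|_{\sigma,*}$, we obtain
$$
\sum_k\|\mu_k\|_*\le C\sqrt m\,e^{C_1m}x_N\le(CN/m)^{m/2}\|h\|_{1,*}.
$$
Lemma 3.1 (2) completes part 1.

For part 2, let $r=1/\bar\rho$, so that $r^4+22r^2-7=0$. For $|z|=r$ and $x=\operatorname{Re}z$,
$$
\operatorname{Re}\big[(1-z)^2(1+\bar z)\big]=2x^2-(1-r^2)x+1-3r^2\ge0,
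$$
because the discriminant is $r^4+22r^2-7$. On this circle, the real part of
$$
\hat G(z)^{-1}=\frac{2(1-z)^2}{\tau(1+z)}+(1-z)B+\frac\tau2(1+z)A
$$
is therefore at least $(1-r)B$. Extend $h$ and $\mu$ by zero and continue $w$ by the linear scheme. Parseval's identity gives
$$
(1-r)\sum_kr^{2k}\|w_k\|^2\le\sum_kr^{2k}\langle\tau h_k+\mu_k,w_k\rangle\le r\|h\|_{1,*}\max_{k\le N}r^k\|w_k\|.
$$
Thus $r^k\|w_k\|\le\frac r{1-r}\|h\|_{1,*}$. $\square$

## 5 Lower Bounds

We first show that the contact problem contains a family of linear problems with switched boundary springs. We then derive a growth criterion for periodic switching and apply it in two regimes.

### 5.1 Switched Boundary Springs

Let $f^\circ$ graze on $\Sigma\times[t',T]$. All perturbations in this section vanish outside $\mathcal I=\{k_0,\dots,N\}$. For $e\in X$, let $E_ke$ be the load that equals $\tau^{-1}\gamma^*e$ in step $k$ and vanishes otherwise. Its adjoint is $E_k^*w=\gamma w_k$. For $\kappa>0$ and $J\subset\mathcal I$, define
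$$
P_J=\kappa\sum_{k\in J}E_kE_k^*,\qquad R_J=(\mathcal L+P_J)^{-1},\qquad\Lambda_J=\max_{k,l\in\mathcal I}\|E_k^*R_JE_l\|_{X\to X}.
$$
The inverse exists because each step is a coercive linear problem. We write $\|R_J\|$ for its operator norm with respect to $\|\cdot\|_U$.

The next lemma splits a linear solution into positive and negative parts. This device is known from scalar complementarity problems, cf. [15].

**Lemma 5.1 (Realization by Contact).** *Let $0\neq h\in U_\tau$ and $w=R_Jh$. There is a load $g$ with $\|g\|_{2,*}\le CN^3\|w\|_Y+C\kappa N\|w\|_Y$ such that*
$$
S_\tau(f^\circ+sg+sh)-S_\tau(f^\circ+sg)=sw\qquad\forall s\ge0.\tag{5.1}
$$
*Both contact forces equal $\lambda^\circ$ outside $J$. Moreover, $\operatorname{lip}_N(f^\circ)\ge\|R_J\|$.*

*Proof.* Let $p_k^\pm=\max(\pm w_k\cdot\nu,0)\in H^1(\Omega)$, and put
$$
y_k=y_k^\circ-sp_k^+\nu,\qquad\tilde y_k=y_k+sw_k.
$$
Their normal components are $y_k^\circ\cdot\nu-sp_k^+$ and $y_k^\circ\cdot\nu-sp_k^-$, so both belong to $K$. Define
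$$
\lambda=\lambda^\circ+s\kappa\sum_{k\in J}E_kp_k^-,\qquad\tilde\lambda=\lambda^\circ+s\kappa\sum_{k\in J}E_kp_k^+.
$$
For $k\in J$, we have $\lambda_k^\circ=0$, and $y_k\cdot\nu=\psi$ on $\Sigma\cap\{p_k^->0\}$. Hence $\lambda_k\in\mathcal N_K(y_k)$, and likewise $\tilde\lambda_k\in\mathcal N_K(\tilde y_k)$. In the other steps of $\mathcal I$ the forces vanish, and before $\mathcal I$ nothing has changed.

Now $\mathcal Ly+\lambda=f^\circ+sg$ with
$$
g=-\mathcal L(p^+\nu)+\kappa\sum_{k\in J}E_kp_k^-.
$$
Since $\tilde\lambda-\lambda=sP_Jw$, the load of $\tilde y$ is $f^\circ+sg+sh$. This proves (5.1). The bound on $g$ follows from $\|p_k^\pm\nu\|\le C\|w_k\|$ and from $|v_k|\le CN^2\max_l|y_l|$, which holds for any $y$ and its velocity $v$.

Finally, choose $g'\in U_\tau$ with $\|g-g'\|_{1,*}\le\varepsilon$. Then
$$
\|S_\tau(f^\circ+sg'+sh)-S_\tau(f^\circ+sg')-sw\|_U\le CL^+_{N,N}\,s\varepsilon.\tag{5.2}
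$$
Letting $s\to0$ and then $\varepsilon\to0$ gives $\operatorname{lip}_N(f^\circ)\ge\|w\|_U/\|h\|_U$. $\square$

Growth will be detected on the boundary, and the following lemma transfers it to the volume. Let $J'$ be the image of $J$ under the reflection $k\mapsto N+k_0-k$. Let $\Lambda'_J$ be the larger of the norms of $R_J$ and $R_{J'}$ from $\|\cdot\|_{1,*}$ to $\|\cdot\|_Y$.

**Lemma 5.2 (Change of Norms).** *We have*
$$
\Lambda_J^{16}\le C\|R_J\|(\Lambda'_J)^{15},\qquad\Lambda'_J\le C(1+N\kappa)^2(1+\Lambda_J).
$$
*If $|J|\le m$ with $1\le m\le N$, then also $\Lambda_J'\le(CN/m)^{m/2}$. The constants do not depend on $\kappa$ or $J$.*

*Proof.* Summing the differences $|w_l|^2-|w_{l-1}|^2$ gives $|w_k|^2\le2\|w\|_U\|\partial w\|_U$. With (3.3), we obtain
$$
\|E_k^*w\|_X^4\le C\|w\|_U\|w\|_Y^3.\tag{5.3}
$$
Applied to $w=R_JE_le$, this shows
$$
\Lambda_J^4\le C(\Lambda_J')^3\max_l\|R_JE_l\|_{X\to U}.
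$$
Since the $G_k$ are symmetric, the reflection conjugates $R_J^*$ to $R_{J'}$. A second application of (5.3) therefore gives
$$
\|R_JE_l\|_{X\to U}^4=\|E_l^*R_J^*\|^4_{U\to X}\le C\|R_J\|(\Lambda_J')^3.
$$
This proves the first estimate.

The second follows from Lemma 3.1 (2), from $\Lambda_{J'}=\Lambda_J$, and from the identity
$$
R_J=G-GP_JG+GP_JR_JP_JG.
$$
The last is Theorem 4.1 (1) with $\mu=-\tau P_Jw$, and likewise for $J'$. $\square$

### 5.2 A Criterion for Growth

For a period $M\ge1$, let $F_j=\gamma G_{jM}\gamma^*$ and
$$
F(\zeta)=\mathrm{Id}+\kappa\sum_{j\ge0}F_j\zeta^j=\mathrm{Id}+\frac\kappa M\sum_{z^M=\zeta}\gamma\hat G(z)\gamma^*,\qquad|\zeta|<1.\tag{5.4}
$$
For real $\zeta$, this is a self-adjoint, compact perturbation of the identity on $X$. As in the Birman–Schwinger principle, one test function then suffices to locate a singular point.

**Lemma 5.3 (Growth Criterion).** *Let $(m+1)M<|\mathcal I|$, and let $q>0$ satisfy $qe^{C_1t_M/T}\le q_0<1$. If $F(-q)$ is not positive semidefinite, then there is $J\subset\mathcal I$ with $|J|\le m$ and*
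$$
q^{-m-2}\le C(m+2)\,\kappa\,(1+\kappa\Lambda_J).
$$
*The constant depends only on $q_0$ and the data.*

*Proof.* We have $F(0)\ge\mathrm{Id}$, and the infimum of the spectrum of $F(\zeta)$ is continuous in $\zeta$. It therefore vanishes at some $\zeta_0\in(-q,0)$. By compactness, $F(\zeta_0)\xi=0$ for a unit vector $\xi$. Dividing the power series gives
$$
F(\zeta)\xi=(1-\zeta/\zeta_0)\sum_{j\ge0}\xi_j\zeta^j,\qquad\xi_j=-\kappa\sum_{i\ge1}\zeta_0^iF_{j+i}\xi .
$$
Lemma 3.1 (1) with $\sigma=1/T$ shows that $\|\xi_j\|_X\le C\kappa q$ for $j\le m+1$.

Let $F(\zeta)^{-1}=\sum_jH_j\zeta^j$ near $0$. Comparing coefficients yields $\zeta_0^{-m-1}\xi=\sum_{j=0}^{m+1}H_j\xi_{m+1-j}$, and hence
$$
q^{-m-2}\le C(m+2)\,\kappa\max_{j\le m+1}\|H_j\|.\tag{5.5}
$$
Here $H_0=(\mathrm{Id}+\kappa F_0)^{-1}$ has norm at most $1$.

For $1\le j\le m+1$, put $k_i=k_0+iM$ and $J=\{k_1,\dots,k_{j-1}\}$. Given $e\in X$, let $w=G\sum_{i<j}E_{k_i}H_ie$. The coefficients of $F^{-1}$ satisfy $H_i+\kappa\sum_{l\le i}F_{i-l}H_l=0$ for $i\ge1$. This means
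$$
H_ie=-\kappa\gamma w_{k_i}\quad(1\le i<j),\qquad(\mathrm{Id}+\kappa F_0)H_je=-\kappa\gamma w_{k_j}.
$$
The first identities state that $w=R_JE_{k_0}H_0e$. The last one then gives
$$
H_j=-\kappa H_0E_{k_j}^*R_JE_{k_0}H_0.
$$
So $\|H_j\|\le\kappa\Lambda_J$, and the claim follows from (5.5). $\square$

### 5.3 Dependence on the Number of Contact Steps

We first use periods of order $N/m$.

**Theorem 5.4 (Sharp Order of Growth).** *Let Assumption 2.1 hold and $\theta\in[\frac12,1]$. For all large $N$ and all $1\le m\le N$,*
$$
(cN/m)^{m/2}\le L^\pm_{N,m}\le(CN/m)^{m/2}.
$$
*In particular, $e^{c'N}\le L_{N,N}^\pm\le e^{C'N}$ for some $c',C'>0$.*

*Proof.* By Theorem 4.1, it remains to bound $L^-_{N,m}$ from below. Take $f^\circ$ from Lemma 2.4 (1) with $t'=T/2$. Since $\lambda^\circ=0$, Lemma 5.1 gives $L^-_{N,m}\ge\|R_J\|$ whenever $|J|\le m$.

Assume first that $N/m\ge M_0$ for a large constant $M_0$. Set
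$$
\kappa=\tau^{-1/2},\qquad M=\lfloor t_*/(m\tau)\rfloor.
$$
Then $M\ge cN/m$, $c/m\le t_M\le t_*$ and $(m+1)M\le N/2<|\mathcal I|$.

Use Lemma 3.1 (1) and (3.3), once with $\sigma=1/\tau$ and once with $\sigma=1/t_M$. This yields
$$
\|F_0\|\le C\sqrt\tau,\qquad\|F_j\|\le Ce^{C_1j}\sqrt{t_M}.
$$
Let $e\in X$ be a constant function of norm $1$. Then $\gamma^*e\ne0$, and Lemma 3.1 (3) and (3.4) give
$$
(F_1e,e)_X\ge\tfrac14\|\gamma^*e\|^2_{1/t_M,*}\ge c\sqrt{t_M}.
$$
Consequently, for $qe^{C_1}\le\frac12$,
$$
(F(-q)e,e)_X\le C-cq\sqrt M+Cq^2\sqrt M.
$$
This is negative for $q=C_2/\sqrt M$, if first $C_2$ and then $M_0$ are chosen large.

Lemma 5.3 now provides $J$ with $|J|\le m$ and
$$
\sqrt\tau+\Lambda_J\ge\frac{c\,t_M}{m+2}\Big(\frac M{C_2^2}\Big)^{m/2}\ge\Big(\frac{c_2N}m\Big)^{m/2}.
$$
After increasing $M_0$, the term $\sqrt\tau$ is at most half of the right hand side. Lemma 5.2 then gives
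$$
\|R_J\|\ge c\,\frac{(c_2N/m)^{16m/2}}{(CN/m)^{15m/2}}\ge\Big(\frac{c_3N}m\Big)^{m/2}.
$$

If $N/m<M_0$, then $L^-_{N,m}\ge L^-_{N,1}\ge1$ for large $N$. So the lower bound holds for all $m$ with $c=\min(c_3,1/M_0)$. Choosing $m=\lfloor cN/4\rfloor$ shows that $L^-_{N,N}\ge2^m$. $\square$

### 5.4 The Base of the Exponential Growth

Short periods give explicit bases for the Newmark scheme. Let $\underline\rho=\sqrt{\cot(\pi/5)}$.

**Theorem 5.5 (Exponential Growth).** *Let Assumption 2.1 hold, let $\theta=\frac12$, and let $f^\circ$ graze on $\Sigma\times[t',T]$.*

1. *If $1<\rho<\underline\rho^{\,1-t'/T}$, then $\operatorname{lip}_N(f^\circ)\ge\rho^N$ for all large $N$. Consequently,*
$$
\underline\rho\le\liminf_{N\to\infty}(L^\pm_{N,N})^{1/N}\le\limsup_{N\to\infty}(L^\pm_{N,N})^{1/N}\le\bar\rho .
$$
2. *Suppose that $\Sigma$ is flat with normal $\nu$, and that*
$$
b(y,v)=\int_\Omega2\,\epsilon(y):\epsilon(v)+\beta_v\operatorname{div}y\operatorname{div}v,
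$$
*where $\epsilon$ is the symmetric gradient. For every $\rho_0\in(1,\sqrt3)$ and all sufficiently large $\beta_v$, part 1 holds with $\rho_0$ in place of $\underline\rho$.*

*Proof.* Let $\kappa=1/\tau$. Suppose that $M\ge1$, $q\in(0,1)$ and $\omega\ge0$ are fixed and satisfy
$$
\Theta:=\frac1M\sum_{z^M=-q}\frac{\varphi(\delta(z),\omega)}{1-z}<0.\tag{5.6}
$$
By (3.1), (5.4) and Lemma 3.3,
$$
(F(-q)e_\tau,e_\tau)_X=\|e_\tau\|_X^2+\tau^{-1/2}(\Theta+o(1)),
$$
which is negative for large $N$. Since $F(-q)$ is real and symmetric, the real or the imaginary part of $e_\tau$ also gives a negative value.

Apply Lemma 5.3 with the largest admissible $m$, for which $m/N\to(1-t'/T)/M$. We obtain sets $J$ with
$$
\liminf_{N\to\infty}\Lambda_J^{1/N}\ge q^{-(1-t'/T)/M}.
$$
For large $N$, Lemma 5.2 gives $\Lambda'_J\le CN^4\Lambda_J$ and hence
$$
\|R_J\|\ge cN^{-60}\Lambda_J\ge cN^{-64}\Lambda'_J.
$$
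Choose $h\ne0$ such that $w=R_Jh$ satisfies $\|w\|_U\ge\frac12\|R_J\|\|h\|_U$. For every $\rho<q^{-(1-t'/T)/M}$ and all large $N$, we then have
$$
\|w\|_U\ge\rho^N\|h\|_U,\qquad\|w\|_Y\le CN^{64}\|w\|_U.\tag{5.7}
$$
By Lemma 5.1, $\operatorname{lip}_N(f^\circ)\ge\rho^N$. It remains to verify (5.6).

For part 1, take $\omega=0$ and $M=4$. Since $\delta(z)=2(1-z)/(1+z)$,
$$
\frac{\varphi(\delta(z),0)}{1-z}=\frac{c_\Sigma}{\sqrt2}\,\frac{(1+z)^2}{(1-z^2)^{3/2}}.
$$
The odd part of this function cancels in (5.6), and $z^2=\pm i\sqrt q$. Therefore
$$
\Theta=\frac{c_\Sigma}{\sqrt2}\operatorname{Re}\frac{1+i\sqrt q}{(1-i\sqrt q)^{3/2}}=\frac{c_\Sigma}{\sqrt2}(1+q)^{-1/4}\cos\Big(\frac52\arctan\sqrt q\Big).
$$
This is negative for $\tan^2(\pi/5)<q<1$, and $q^{-1/4}$ tends to $\underline\rho$ at the left endpoint. The bounds on $L^\pm_{N,N}$ follow from Lemma 2.4 with $t'\to0$ and from Theorem 4.1 (2), since $\|w\|_Y\le CN\max_k\|w_k\|$.

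For part 2, problem (3.5) is the viscous analogue of Lamb's half space problem. We have $\mathbf n=\mathbf e_n$, and we may take $\nu=\mathbf e_n$ because $\varphi$ is even in $\nu$. Put
$$
\alpha_1=\sqrt{\omega^2+\tfrac{\delta}{2+\beta_v}},\qquad\alpha_2=\sqrt{\omega^2+\delta},\qquad\Delta=(2\omega^2+\delta)^2-4\omega^2\alpha_1\alpha_2.
$$
For fixed $\delta$ and small $\omega>0$, we have $\Delta\ne0$ for all $\beta_v\ge0$. The fields
$$
W_1=(i\omega\mathbf e_1-\alpha_1\mathbf e_n)e^{-\alpha_1r},\qquad W_2=(\alpha_2\mathbf e_1+i\omega\mathbf e_n)e^{-\alpha_2r}
$$
solve the homogeneous equation. Their shear and normal stresses at $r=0$ are
$$
(-2i\omega\alpha_1,\ 2\omega^2+\delta)\qquad\text{and}\qquad(-2\omega^2-\delta,\ -2i\omega\alpha_2).
$$
The boundary condition in (3.5) prescribes the stresses $(0,-1)$. Hence
$$
W=\frac{2i\omega\alpha_1W_2-(2\omega^2+\delta)W_1}{\Delta},\qquad\varphi(\delta,\omega)=|D|\,\frac{\alpha_1\delta}\Delta.
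$$

Letting first $\beta_v\to\infty$ and then $\omega\to0$, we find $\varphi/(|D|\omega)\to1/\delta$. For $M=2$ and $q=\rho_0^{-2}>\frac13$, this gives
$$
\frac\Theta{|D|\omega}\to\operatorname{Re}\frac{1+i\sqrt q}{2(1-i\sqrt q)^2}=\frac{1-3q}{2(1+q)^2}<0.
$$
So (5.6) holds for a small fixed $\omega$ and all large $\beta_v$. This choice does not depend on $D$ or $t'$, so we can again let $t'\to0$, using Lemma 2.4 inside the flat patch. $\square$

## 6 Consequences for Optimal Control

In this section, Assumption 2.1 holds and $\theta=\frac12$. We first rule out uniform Hölder estimates and then turn to the reduced gradient.

**Corollary 6.1 (No Uniform Hölder Estimate).** *Let $\varepsilon>0$ and $1<\rho<\underline\rho$. For all large $N$, there are loads with $\|f\|_{2,*},\|\tilde f\|_{2,*}\le\varepsilon$ and*
$$
\|\tilde f-f\|_U\le\rho^{-N},\qquad\|S_\tau\tilde f-S_\tau f\|_U\ge N^{-C}.
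$$

*Proof.* Choose $t'$ with $\rho<\underline\rho^{\,1-t'/T}$, and a grazing family with $\|f^\circ\|_{2,*}\le\varepsilon/2$. Normalize the pair in (5.7) by $\|w\|_Y=N^{-4}$. In Lemma 5.1, we then have $\|g\|_{2,*}\le C/N$. Take $f=f^\circ+g$ and $\tilde f=f+h$. $\square$

We identify sequences with piecewise constant functions of time. For $\alpha\ge0$ and $y_d\in L^2(0,T;\mathbf L^2)$, we consider
$$
\mathcal J_N(u)=\tfrac12\|S_\tau(f^\circ+u)-y_d\|^2_{L^2(0,T;\mathbf L^2)}+\tfrac\alpha2\|u\|_U^2,\qquad u\in U_\tau .
$$

**Corollary 6.2 (Growth of Gradients).** *Let $f^\circ$ and $\rho$ be as in Theorem 5.5 (1). There is a dense set of desired states $y_d$, independent of $N$, with the following property. For all large $N$, every neighborhood of $0$ in $U_\tau$ contains a control $u$ at which the control-to-state map is Gateaux differentiable and*
$$
\|\nabla\mathcal J_N(u)\|_U>\rho^N .
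$$

*Proof.* Take $h,w$ from (5.7) for some admissible $\rho_1>\rho$, and put $\hat w_N=w/\|w\|_U$. Given $y_d^0$ and $\varepsilon_0>0$, let
$$
y_d=y_d^0+\varepsilon_0\sum_NN^{-2}\vartheta_N\hat w_N,
$$
where the $\vartheta_N$ are independent and uniformly distributed on $[-1,1]$. Conditioning on the other variables shows that $|(y^\circ-y_d,\hat w_N)|<\varepsilon_0N^{-4}$ has probability at most $N^{-2}$. By the Borel–Cantelli lemma, we can fix $y_d$ such that the opposite inequality holds for all large $N$. The desired states obtained in this way are dense.

For fixed $N$, estimate (5.2) gives
$$
\mathcal J_N(sg'+sh)-\mathcal J_N(sg')=s\,(y^\circ-y_d,w)+O(s\varepsilon)+O(s^2).
$$
Let $s\to0$ and then $\varepsilon\to0$. The Lipschitz constant of $\mathcal J_N$ on every ball around $0$ is thus at least $\varepsilon_0N^{-4}\rho_1^N$. This exceeds $\rho^N$ for large $N$.

A Lipschitz map between separable Hilbert spaces is Gateaux differentiable outside a set that is null for every nondegenerate Gaussian measure [1, Ch. 6]. We apply this to the control-to-state map. Suppose that $\|\nabla\mathcal J_N\|_U\le\rho^N$ at all of its differentiability points in an open ball around $0$. By Fubini's theorem, every segment in the ball has arbitrarily small translates on which almost every point is such a point. Integrating along them shows that $\mathcal J_N$ is $\rho^N$-Lipschitz on the ball, a contradiction. $\square$

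**Remark 6.3.** If the data are smooth near one point of a patch, Lemma 2.4 (3) makes $f^\circ$ itself a bounded control. Theorem 5.5 (1) and Corollary 6.2 then apply within a fixed ball of $L^2(0,T;\mathbf L^2)$. If a patch initially rests on the obstacle, they apply in every neighborhood of the zero control.

The large gradients do not require weak contact. By [10, Cor. 4.15, Thm. 4.20], the directional derivative of $S_\tau$ is continuous in the direction, and its range is the critical cone. At the controls in Corollary 6.2, it is linear on the dense subspace $U_\tau$, so the critical cone is a subspace. The gradient is then the one computed from the uniquely solvable adjoint scheme in [10, Thm. 4.25].

## 7 Conclusion and Outlook

Under Assumption 2.1, the Lipschitz estimate of [10] cannot be made uniform, or even subexponential, in the number of time steps. Each of a fixed number of contact steps costs a factor $\tau^{-1/2}$ in the worst case, and the numerical damping of the implicit Euler scheme does not change this. For smooth data, a passage to the time continuous control problem can therefore not rest on Lipschitz or gradient bounds that are uniform on all bounded sets of controls.

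These are asymptotic worst case results for the spatially continuous scheme. They do not exclude convergence of states or of minimizers. They also leave room for bounds at minimizers, where stationarity ties the adjoint state to the control if $\alpha>0$.

The exact base remains undetermined. For the Newmark scheme, the supremum of $\limsup_N(L^\pm_{N,N})^{1/N}$ over all admissible bodies lies between $\sqrt3$ and $\bar\rho$, which differ by about three percent. We do not know whether the limit exists for each body, nor how the rate behaves when the spatial mesh is refined together with $\tau$.
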